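# Sample-quantile knots give the profile likelihood ratio test a cube-root limit in generalized single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile likelihood ratio test of Zhang and Huang has a $\chi^2$ limit when the link function is a spline on a fixed set of knots. We determine how far this extends when a fixed number of knots is placed at sample quantiles of each candidate index. We assume Gaussian or bounded elliptical covariates, a negligible penalty, and a link whose spline approximation identifies the index without bias. Unless the population quantiles happen to be a stationary choice of knots, the index estimator converges at rate $n^{-1/3}$ and the null statistic grows like $n^{1/3}$, so the Type 1 error tends to one. For links approaching a non-constant spline, the $\chi^2$ limit holds if and only if the gradient of the expected log-likelihood in the knots is $o(n^{-1/4})$. Moving the knots by $o(n^{-2/3})$ cannot remove the cube-root divergence, whereas rounding them on a slightly coarser grid restores a scaled $\chi^2$ limit.

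**Keywords:** generalized single-index models; quantile knots; profile likelihood ratio test; cube-root asymptotics

## 1. Introduction

Generalized single-index models (GSIMs) relate a response $Y$ to covariates $x\in\mathbb R^d$ through one linear combination and an unknown link function $g$. The conditional density of the response is

$$
\exp\left\{\frac{y\,g(x^T\beta)-b(g(x^T\beta))}{\varphi}+c(y;\varphi)\right\},\tag{1}
$$

where $b$ and $c$ are known and $\varphi$ is the dispersion. To test $r$ linear restrictions on $\beta$, Zhang and Huang (2016) fit $g$ by a penalized spline and compare the profile likelihoods of the two nested models. Their Proposition 1 gives this profile likelihood ratio test (PLRT) a $\varphi\chi^2_r$ limit. It assumes that the spline basis is fixed and that $g$ lies in its span.

A main attraction of the PLRT is that it should not depend on how $\beta$ is normalized. For this, the knots must move with the index. They do so automatically if the smoother is rebuilt at every trial value of $\beta$, as in the single-index recipe of the `mgcv` package (Wood, n.d.). For truncated power splines, the customary knots are sample quantiles (Yu and Ruppert 2002; Ruppert, Wand and Carroll 2003). This paper asks how much of the $\chi^2$ theory survives with such knots when $g$ is not exactly a spline.

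We study a setting that favours the test. The covariates are Gaussian or bounded elliptical, the dimension and number of knots are fixed, and the penalty is negligible. We also require the expected profile likelihood to have a unique, nondegenerate maximum at the true index, up to sign. Let $\tau$ measure the gradient of this expected likelihood with respect to the knots. We prove three things.

1. If $\tau>0$, the null statistic has exact order $n^{1/3}$. With any non-random critical values, its power against alternatives at distance $o(n^{-1/3})$ is asymptotically equal to its size.
2. For links converging to a non-constant spline on the population quantiles, the $\varphi\chi^2_r$ limit holds exactly when $\tau_n=o(n^{-1/4})$. An approximation error of $o(n^{-1/4})$ is therefore sufficient, and an example with monotone links shows that this order cannot be improved.
3. If $\tau>0$, every knot rule within $o(n^{-2/3})$ of the sample quantiles fails in the same way. This order is also sharp.

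The cause is the roughness of the knots. As $\beta$ moves a small distance $t$, the observation that occupies a given rank changes many times, and the sample quantile fluctuates by about $(t/n)^{1/2}$. The log-likelihood then fluctuates by about $\tau(nt)^{1/2}$, against a systematic loss of order $nt^2$. These balance when $t$ is of order $n^{-1/3}$.

## 2. Related methods

### 2.1 Root-$n$ theory for single-index fits

The fixed-knot framework is due to Yu and Ruppert (2002). Root-$n$ normality has since been proved for regression splines with growing numbers of knots (Wang and Yang 2009; Wang and Cao 2018) and for smoothing splines (Kuchibhotla and Patra 2020). Chi-squared limits are available for local linear profiling (Liang et al. 2010) and for wavelet sieves (Andresen 2015). In these results, either the basis is deterministic or the approximation error vanishes quickly. The effect studied here needs both a random basis and some approximation error, so it does not contradict them or the proposition of Zhang and Huang.

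Li and Duan (1989) showed that elliptical designs protect the direction of $\beta$ against a wrong link. Recently, Xu et al. (2026) obtained root-$n$ normality for a kernel criterion with Gaussian covariates and fixed smoothing. They use rotational symmetry to reduce the curvature to a scalar, as we do. These results suggest that fixed smoothing should only rescale the $\chi^2$ limit, as misspecification does in regular models (Kent 1982). We show that this expectation fails for sample-quantile knots.

### 2.2 Cube-root asymptotics

Limits involving Brownian motion minus a parabola go back to Chernoff (1964). Kim and Pollard (1990) developed the general theory. Their examples include least median of squares, where the criterion is itself a sample quantile, and our proofs use their method of localizing an empirical process. Here the likelihood is twice differentiable in the index, the spline coefficients and the knots, and the roughness enters only through the knot rule. We are not aware of an earlier cube-root result for this rule, or of the two thresholds above. Our remedy adapts Le Cam's device of discretizing a preliminary estimator (see van der Vaart 1998, Section 5.7).

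## 3. Model and main results

### 3.1 Model and estimation

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1) with true index vector $\beta_*$ in the parameter space $\{\|\beta\|=1,\ \beta_1>0\}$. Fix $K\ge1$ and use the truncated cubic basis

$$
B(v;\kappa)=\big(1,v,v^2,v^3,(v-\kappa_1)_+^3,\dots,(v-\kappa_K)_+^3\big)^T .
$$

The unscaled log-likelihood is

$$
\ell_n(\beta,\kappa,\delta)=\sum_{i=1}^n\big[Y_i\,\delta^TB(x_i^T\beta;\kappa)-b\{\delta^TB(x_i^T\beta;\kappa)\}\big].
$$

Let $\hat\kappa_j(\beta)$ be the sample quantile of $x_1^T\beta,\dots,x_n^T\beta$ at level $j/(K+1)$. It may be an order statistic of rank $nj/(K+1)+O(1)$ or a non-random convex combination of two such statistics.

Following Zhang and Huang, let $\hat\delta_\beta$ maximize $\ell_n(\beta,\hat\kappa(\beta),\delta)-n\lambda_n\delta^TD\delta/2$, and put

$$
pl(\beta)=\ell_n(\beta,\hat\kappa(\beta),\hat\delta_\beta),\qquad
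T_n=2\Big\{\sup pl(\beta)-\sup_{H_0}pl(\beta)\Big\}.
$$

The null hypothesis is $H_0:M\beta=0$, where $M$ has rank $r$ and $1\le r<d$. The estimator $\hat\beta$ is any point with $pl(\hat\beta)\ge\sup pl-o_p(1)$.

Assumptions A1–A3 are listed in the Appendix. Assumption A1 allows Gaussian covariates with normal or Bernoulli responses, and bounded elliptical covariates with normal, Bernoulli or Poisson responses. Assumption A2 is the identification condition described in Section 1, and it allows a sequence of links $g_n\to g$. Assumption A3 requires a penalty of order $o_p(n^{-1/2})$.

**Standard coordinates.** An increasing affine transformation of the index carries the quantiles and the spline space with it. We can therefore standardize and rotate the covariates so that $x=(u,z^T)^T$ is spherical with identity covariance and $\beta_*=(1,0,\dots,0)^T$. The spline coefficients change by uniformly bounded invertible linear maps, so A3 is preserved. The parameter space becomes an open hemisphere containing $\beta_*$, and we regard $g$ as a function of $u$. With $p=d-1$, write

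$$
\beta(t)=(1,t^T)^T/\sqrt{1+\|t\|^2},\qquad t\in\mathbb R^p,
$$

and $\hat\beta=\beta(\hat t)$. When $H_0$ is true, it restricts $t$ to a subspace $S$ of dimension $p-r$.

**Population quantities.** Every index $x^T\beta$ now has the same density $\psi$. Let $q=(q_1,\dots,q_K)$ be its quantiles at the levels $j/(K+1)$, and let $V$ be the span of $B(\cdot\,;q)$. Define

$$
G(\beta,\kappa)=\max_\delta\ n^{-1}E\,\ell_n(\beta,\kappa,\delta).
$$

Let $f\in V$ be the maximizing spline at $(\beta_*,q)$, let $c_j$ be its coefficient on $(u-q_j)_+^3$, and let $w=b'(g)-b'(f)$ be the error in the fitted mean. The results depend on

$$
\gamma_j=\frac{\partial G}{\partial\kappa_j}(\beta_*,q)=-3c_j\,E\{w(u)(u-q_j)_+^2\},\tag{2}
$$

$$
\tau^2=\sum_{j=1}^K\sigma_j^2\gamma_j^2,\qquad \sigma_j^2=\frac{E(|z_1|\mid u=q_j)}{\psi(q_j)},
$$

and on the curvature

$$
H=E\{b''(f(u))f'(u)^2z_1^2\}-E\big[w(u)\{f''(u)z_1^2-uf'(u)\}\big].\tag{3}
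$$

We write $G_n,f_n,\gamma_n,\tau_n$ for the same quantities computed from $g_n$. If $g\in V$, then $\tau=0$. In general, $\tau=0$ means that $q$ is a stationary point of the free-knot approximation problem.

### 3.2 Large sample properties

Let $W$ be Lévy's Brownian motion on $\mathbb R^p$. This is the centred continuous Gaussian process with $W(0)=0$ and $E\{W(t)-W(t')\}^2=\|t-t'\|$. All proofs are in the Appendix.

**Result 1 (Cube-root rate).** *Under A1–A3, if $\tau>0$, then in distribution*

$$
\left(\frac{nH^2}{4\tau^2}\right)^{1/3}\hat t\ \to\ \operatorname*{argmax}_{t\in\mathbb R^p}\{W(t)-\|t\|^2\}.
$$

### 3.3 Profile likelihood ratio test

Define

$$
\Gamma=\max_{t\in\mathbb R^p}\{W(t)-\|t\|^2\}-\max_{t\in S}\{W(t)-\|t\|^2\}.
$$

Its law depends only on $d$ and $r$. Lemma 3 shows that $\Gamma$ is almost surely positive, with a continuous distribution function and a finite mean. For $d=2$ it is the maximum of Brownian motion minus a parabola, whose law is given by Groeneboom (2010).

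**Proposition 1 (Divergence of the test).** *Suppose A1–A3 hold and $\tau>0$. Under $H_0$, in distribution,*

$$
\frac{T_n}{(16n\tau^4/H)^{1/3}}\to\Gamma .
$$

*The same limit holds under true index vectors $\beta_{*n}=\beta_*+o(n^{-1/3})$, where $M\beta_*=0$ and the standardized links have the same limit $g$.*

Any critical value of order $o_p(n^{1/3})$ therefore gives a Type 1 error tending to one. This includes the $\chi^2$ and $F$ calibrations with any dispersion estimate that is bounded in probability. Larger critical values do not recover the usual power. For every non-random sequence of critical values, the rejection probabilities under $\beta_*$ and under a root-$n$ alternative differ by $o(1)$.

The next result determines how close to a spline the link must be. Let $Z\sim N(0,I_p)$ be independent of $W$. For $\omega\ge0$, put

$$
X_\omega(t)=2Z^Tt-\|t\|^2+\omega^{3/4}W(t),\qquad
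\Lambda(\omega)=\max_{\mathbb R^p}X_\omega-\max_S X_\omega .
$$

**Proposition 2 (Sharp threshold for the $\chi^2$ limit).** *Suppose A1–A3 and $H_0$ hold, and that the limit $g$ of the links $g_n$ is a non-constant member of $V$. Let*

$$
\omega_n=\left(\frac{16\,n\tau_n^4}{H\varphi^3}\right)^{1/3}.
$$

*(a) If $\omega_n\to\omega<\infty$, then $T_n/\varphi\to\Lambda(\omega)$ in distribution. Here $\Lambda(0)\sim\chi^2_r$ and $E\Lambda(\omega)=r+\omega E\Gamma$.*

*(b) If $\omega_n\to\infty$, then $T_n/(\varphi\omega_n)\to\Gamma$ in distribution.*

*Consequently, $T_n\to\varphi\chi^2_r$ if and only if $\tau_n=o(n^{-1/4})$. A sufficient condition is that the $L^2(\psi)$ distance from $g_n$ to $V$ be $o(n^{-1/4})$.*

### 3.4 How far the knots must be moved

Let $m(\beta)$ and $\mathrm{sd}(\beta)$ be the sample mean and standard deviation of the index. Draw one uniform variable $\xi$ on $[0,1]$, independently of the data. Let $[\,\cdot\,]_n$ denote rounding to the nearest point of the grid $h_n(\mathbb Z+\xi)$. The *rounded knots* are

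$$
\tilde\kappa_j(\beta)=m(\beta)+\mathrm{sd}(\beta)\left[\frac{\hat\kappa_j(\beta)-m(\beta)}{\mathrm{sd}(\beta)}\right]_n .\tag{4}
$$

They lie uniformly within $O_p(h_n)$ of the sample quantiles. They also remain equivariant under increasing affine transformations of the index.

**Proposition 3 (Sharp tolerance for the knots).** *Suppose A1–A3 hold.*

*(a) If $\tau>0$, then Result 1 and Proposition 1 hold for every knot rule $\kappa(\beta)$ with $\sup_\beta\|\kappa(\beta)-\hat\kappa(\beta)\|=o_p(n^{-2/3})$.*

*(b) Use the knots (4) with $n^{2/3}h_n\to\infty$ and $h_n\le n^{-1/2}$. Then $\sqrt n\,\hat t\to N(0,JH^{-2}I_p)$ and, under $H_0$, $T_n\to(J/H)\chi^2_r$ in distribution, where*

$$
J=E\Big[\Big\{(Y-b'(f(u)))f'(u)+\sum_{j=1}^K\gamma_j(1+q_ju)\Big\}^2z_1^2\Big].
$$

*If $g\in V$, then $J/H=\varphi$, however slowly $g_n$ converges to $g$.*

**Remark 1.** For a fixed link outside $V$, the factor $J/H$ is the usual sandwich adjustment for misspecification and still has to be estimated. The rounded and unrounded knots have the same population target. The divergence in Proposition 1 is thus not caused by bias in the index.

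## 4. Examples

### 4.1 Continuous responses with sinusoidal means

Norms of functions are taken in $L^2(\psi)$.

**Proposition 4.** *Let the covariates and responses be normal. Let $g$ be a fixed non-constant $C^2$ link such that $g,g',g''$ have polynomial growth.*

*(a) Assumption A2 holds if $2\|g-f\|\,(\|g'\|^2+\|g''\|^2)^{1/2}<\operatorname{Var}g(u)$. This inequality holds for all sufficiently large $K$.*

*(b) For each $K$, the links with $\tau=0$ lie in a union of two closed hyperplanes of $L^2(\psi)$.*

*(c) Let $g(u)=\sin\{a(u+u_0)\}$ with $u_0\ne0$, and let $I\subset(0,\infty)$ be a compact interval. For each sufficiently large $K$, A2 holds and $\tau>0$ for all but finitely many $a\in I$.*

The first simulation model of Zhang and Huang has the form in (c), with $u_0=6/\sqrt5$. We make no claim about their particular frequencies and number of knots, or about the cubic regression spline basis that they used for that model.

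### 4.2 Monotone links close to a spline

Take any $K\ge1$ and any design and response family in A1. Let $f_0(u)=u+(u-q_1)_+^3$. Choose a short interval around $q_1$, inside the support of $u$ and containing no other knot. On this interval, $(u-q_1)_+^2$ is not the restriction of a member of $V$. Hence there is a smooth function $\zeta$, supported in the interval, with

$$
E\{\zeta(u)B(u;q)\}=0,\qquad E\{\zeta(u)(u-q_1)_+^2\}=1 .
$$

For small $\varepsilon>0$, define the link $g^\varepsilon$ by $b'(g^\varepsilon)=b'(f_0)+\varepsilon\zeta$. It is $C^2$ and strictly increasing, and it is uniformly within $O(\varepsilon)$ of $f_0$.

**Proposition 5.** *Suppose A1, A3 and $H_0$ hold. For each sufficiently small fixed $\varepsilon>0$, the link $g^\varepsilon$ satisfies A2 and has $\tau>0$. For links $g^{\varepsilon_n}$ with $\varepsilon_n\to0$, we have $T_n\to\varphi\chi^2_r$ if and only if $\varepsilon_n=o(n^{-1/4})$.*

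The order $n^{-1/4}$ in the distance condition of Proposition 2 therefore cannot be improved, even for monotone links.

## 5. Discussion

In the setting studied here, the fixed-knot $\chi^2$ theory extends to sample-quantile knots precisely when $n\tau_n^4\to0$. The quantity $\omega_n$ measures the size of the departure. It can be very small for a smooth link fitted with many knots, so we do not offer it as an explanation of the finite-sample error rates reported by Zhang and Huang.

Our results concern global maximization with a fixed number of knots. They do not cover growing $K$, non-elliptical designs, or algorithms that stop at a local maximum. When the knots are recomputed at every $\beta$, the rounding (4) removes the cube-root effect and keeps the spline space invariant to positive rescaling of $\beta$.

## Appendix

### A.1 Regularity conditions

**A1.** The integers $d\ge2$ and $K\ge1$ are fixed. The covariates are a nonsingular affine transformation of a vector $v$ with identity covariance, and one of the following holds:

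- (a) $v$ is standard normal, and the responses are normal or Bernoulli;
- (b) $v$ has a rotation-invariant Lipschitz density that is positive on an open ball and zero elsewhere, and the responses are normal, Bernoulli or Poisson.

**A2.** In standard coordinates, the links $g_n$ are measurable, satisfy $|g_n(u)|\le C(1+|u|)^C$, and converge pointwise to $g$. For the link $g$, the function $G(\cdot,q)$ is maximized on the unit sphere only at $\pm\beta_*$, and $H>0$.

**A3.** The parameter $\lambda_n\ge0$ and the positive semi-definite matrix $D$ may depend on $\beta$ and on the data, and $\sup_\beta\lambda_n\|D\|=o_p(n^{-1/2})$.

The knots $q$ are symmetric about zero, so $V$ is closed under reflection and $G(-\beta,q)=G(\beta,q)$. Below we work in standard coordinates and often write $t$ in place of $\beta(t)$.

### A.2 The likelihood as a function of the index and the knots

Let $\mathcal K$ be a small closed ball around $q$. Put

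$$
L_n(\beta,\kappa)=n^{-1}\max_\delta\ell_n(\beta,\kappa,\delta),\qquad
Z_n=n^{-1/2}\sum_{i=1}^n\{Y_i-b'(f(u_i))\}f'(u_i)z_i .
$$

**Lemma 1.**

*(i) With probability tending to one, $L_n$ is $C^2$ on the product of the sphere and $\mathcal K$. It converges to $G$ uniformly in probability, together with its first two derivatives. The functions $G_n$ converge to $G$ in the same sense, deterministically.*

*(ii) For any knot rule with values in $\mathcal K$, $\sup_\beta|pl(\beta)-nL_n(\beta,\kappa(\beta))|=o_p(1)$.*

*(iii) At $(t,\kappa)=(0,q)$, we have $\nabla_tG=0$, $\nabla_t\nabla_\kappa G=0$, $\nabla_t^2G=-HI_p$, and*

$$
\nabla_\kappa L_n=\gamma_n+O_p(n^{-1/2}),\qquad \sqrt n\,\nabla_tL_n=Z_n+o_p(1).
$$

*The identification condition in A2 is not needed for this lemma.*

*Proof.* Each summand of $\ell_n$ is $C^2$ in $(\beta,\kappa,\delta)$. On compact parameter sets, the summand and its first two derivatives are bounded and Lipschitz with constant at most $C(1+|Y|)(1+\|x\|)^C$. Every moment of this constant is bounded in $n$. Chebyshev's inequality on a finite net, followed by dominated convergence, shows that $n^{-1}\ell_n$ and its first two derivatives converge uniformly on compact sets to their expectations under $g$.

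The limit has a negative definite Hessian in $\delta$, because $b''>0$ and the basis functions are linearly independent. Also, $b'(g)\eta-b(\eta)$ tends to $-\infty$ as $|\eta|\to\infty$ and is bounded above by its integrable value at $\eta=g$. By Fatou's lemma, the limit tends to $-\infty$ along every ray in $\delta$. It therefore has a unique maximizer, which is $C^1$ in $(\beta,\kappa)$ by the implicit function theorem.

By concavity, the sample maximizers converge uniformly to this maximizer, with or without the penalty. The gradient of a profiled function is the partial gradient at the maximizer, and its Hessian is the Schur complement of the $\delta$ block. This proves (i) and formula (2). Local strong concavity shows that the penalty moves the maximizer by $O_p(\lambda_n\|D\|)$. It thus lowers $\ell_n$ by $O_p(n\lambda_n^2\|D\|^2)=o_p(1)$, which proves (ii).

Given $(u,Y)$, the law of $z$ is invariant under orthogonal maps. The expected log-likelihood therefore depends on $t$ only through $\|t\|$. At $t=0$, its $t$-gradient and its mixed derivatives with $\kappa$ and $\delta$ vanish. The index $x^T\beta(t)$ has gradient $z$ and Hessian $-uI_p$ at $t=0$, so differentiating twice gives (3).

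At $(0,q)$, the unpenalized fit $\hat f$ has coefficients within $O_p(n^{-1/2})$ of those of $f_n$, since the score at $f_n$ is a centred average. This gives the statement about $\nabla_\kappa L_n$. Finally, $\sqrt n\,\nabla_tL_n(0,q)$ is $Z_n$ with $f$ replaced by $\hat f$. Conditionally on all the $(u_i,Y_i)$, the fit $\hat f$ is fixed and the $z_i$ are independent and centred. The difference from $Z_n$ then has mean zero and variance $o_p(1)$. ∎

### A.3 The sample quantiles

Write $\Delta(t)=\hat\kappa(t)-\hat\kappa(0)$.

**Lemma 2.** *Let $s_n\to0$ with $\liminf\sqrt n\,s_n>0$.*

*(i) $\sup_\beta\|\hat\kappa(\beta)-q\|=O_p(n^{-1/2})$.*

*(ii) $\sup_t\|\Delta(t)\|/(1+\|t\|/s_n)=O_p\{(s_n/n)^{1/2}\}$.*

*(iii) The processes $(n/s_n)^{1/2}\Delta_j(s_n\,\cdot)$ converge in distribution to $\sigma_jW_j$, uniformly on compact sets and jointly with $Z_n$. The $W_j$ are independent copies of $W$ and are independent of the Gaussian limit of $Z_n$.*

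*Proof.* We use two facts about VC-subgraph classes of bounded index (van der Vaart and Wellner 1996, Theorems 2.14.1 and 2.11.22).

- The expected supremum of the empirical process is at most a constant times the $L^2$ norm of an envelope.
- Suppose the classes depend on $n$ and are indexed by a fixed compact set. If their envelopes have bounded second moments and satisfy the Lindeberg condition, and the functions are uniformly $L^2$-equicontinuous in the index, then the empirical processes are asymptotically equicontinuous.

Indicators of half-spaces, minus a fixed function, form such classes.

Let $\Psi$ be the distribution function of $\psi$, and put

$$
\nu_n(a,\beta)=n^{-1/2}\sum_i\{1(x_i^T\beta\le a)-\Psi(a)\}.
$$

Then $\sup|\nu_n|=O_p(1)$. Almost surely, no hyperplane contains more than $d$ observations. Uniformly in $\beta$, it follows that

$$
\Psi(\hat\kappa_j(\beta))-\Psi(q_j)=-n^{-1/2}\nu_n(\hat\kappa_j(\beta),\beta)+O(n^{-1}).
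$$

Since $\psi$ is Lipschitz and $\psi(q_j)>0$, this proves (i) and the uniform representation

$$
\hat\kappa_j(\beta)-q_j=-\frac{\nu_n(\hat\kappa_j(\beta),\beta)}{\sqrt n\,\psi(q_j)}+O_p(n^{-1}).\tag{5}
$$

*Proof of (ii).* Let $\Omega_n(\eta)$ be the supremum of $|\nu_n(a,t)-\nu_n(q_j,0)|$ over $|a-q_j|\le\eta$ and $\|t\|\le\eta$. For $\eta\le1$, the corresponding differences of indicators have envelope

$$
1\{|u-q_j|\le C\eta(1+\|z\|)\},\tag{6}
$$

whose expectation is $O(\eta)$. Hence $E\Omega_n(\eta)\le C\eta^{1/2}$. The constant envelope gives the same bound for $\eta>1$.

For large $A\ge1$, the event $\sup\|\hat\kappa-q\|\le As_n$ has probability close to one. On it, splitting the range of $\|t\|/s_n$ into dyadic shells gives

$$
\sup_t\frac{|\nu_n(\hat\kappa_j(t),t)-\nu_n(\hat\kappa_j(0),0)|}{1+\|t\|/s_n}
\le4\sum_{k\ge0}2^{-k}\Omega_n(A2^ks_n).
$$

The right side has expectation $O\{(As_n)^{1/2}\}$. Now apply (5).

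*Proof of (iii).* Define

$$
U_{nj}(a,t)=s_n^{-1/2}\{\nu_n(q_j+s_na,s_nt)-\nu_n(q_j,0)\}.
$$

On compact sets of $(a,t)$, the first half-space is $\{u\le q_j+s_n(a-t^Tz)+O(s_n^2)\}$. Therefore

$$
\operatorname{Var}\{U_{nj}(a,t)-U_{nj}(a',t')\}\to
\psi(q_j)\,E\big(|a-a'-(t-t')^Tz|\ \big|\ u=q_j\big).\tag{7}
$$

The probability that two such indicators differ is at most $Cs_n(|a-a'|+\|t-t'\|)$. The envelopes (6), with $\eta=O(s_n)$ and divided by $s_n^{1/2}$, have bounded second moments. They satisfy the Lindeberg condition because $ns_n\to\infty$. Thus $U_{nj}$ converges on compact sets to a continuous centred Gaussian process $U_j$ with increment variances (7).

By the multivariate Lindeberg theorem, this convergence is joint over $j$ and joint with $Z_n$ and the variables $\nu_n(q_k,0)$. For two different knots, the envelopes overlap only where $\|z\|\ge c/s_n$, an event of probability $o(s_n)$. The covariances of $U_{nj}$ with $Z_n$ and $\nu_n(q_k,0)$ are $O(s_n^{1/2})$. Hence the $U_j$ are independent of one another and of the limits of these variables.

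Put $A_{nj}=\{\hat\kappa_j(0)-q_j\}/s_n$. It suffices to consider subsequences on which $\sqrt n\,s_n$ converges in $(0,\infty]$. By (5), $A_{nj}$ then converges jointly with everything above to a multiple $A_j$ of the limit of $\nu_n(q_j,0)$. By (ii), $\Delta(s_nt)/s_n=o_p(1)$ on compact sets. Equation (5) and equicontinuity now give

$$
(n/s_n)^{1/2}\Delta_j(s_nt)=-\frac{U_{nj}(A_{nj},t)-U_{nj}(A_{nj},0)}{\psi(q_j)}+o_p(1).
$$

Condition on all the $A_j$ and on the limit of $Z_n$. By (7), the limits of the right sides are independent centred Gaussian processes that vanish at zero and have increment variances $\sigma_j^2\|t-t'\|$. This law does not depend on the conditioning variables, which proves (iii). ∎

### A.4 The limit variables

**Lemma 3.** *The process $W(t)-\|t\|^2$ almost surely has a unique maximizer. The variable $\Gamma$ is almost surely positive, has no atoms and has finite mean. Moreover, $E\Lambda(\omega)=r+\omega E\Gamma$.*

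*Proof.* By scaling, the $L^2$ norm of $\sup_{\|t\|\le2^k}|W(t)|$ is $C2^{k/2}$. Summing over dyadic shells shows that $R=\sup_t|W(t)|/(1+\|t\|)$ is square integrable. The process thus tends to $-\infty$, and its maximum is at most $R+R^2/4$.

A continuous Gaussian process on a $\sigma$-compact metric space, with nondegenerate increments, almost surely has at most one maximizer (Kim and Pollard 1990, Lemma 2.6). The maximizer is not zero, since Brownian motion exceeds a parabola arbitrarily near the origin. Its law is invariant under orthogonal maps, so it lies in the proper subspace $S$ with probability zero. Thus $\Gamma>0$.

The spectral density of $W$ is proportional to the power $-p-1$ of the norm of the frequency. Its Cameron–Martin space therefore contains every Schwartz function vanishing at zero, including $k(t)=\operatorname{dist}(t,S)^2e^{-\|t\|^2}$. Write $W=W'+Nk$, where $N$ is a nondegenerate normal variable independent of $W'$. The maximum over $S$ does not depend on $N$. Whenever $\Gamma>0$, increasing $N$ strictly increases $\Gamma$. Given $W'$, each positive value is therefore taken for at most one $N$, so $\Gamma$ has no atoms.

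For the last claim, let $S'$ be a subspace and $Z'$ the projection of $Z$ onto it. For $s\in S'$,

$$
X_\omega(Z'+s)=\|Z'\|^2+\omega^{3/4}W(Z')+\omega^{3/4}\{W(Z'+s)-W(Z')\}-\|s\|^2 .
$$

Stationarity of the increments and the substitution $s=\omega^{1/2}t$ give

$$
E\max_{S'}X_\omega=\dim S'+\omega\,E\max_{S'}\{W(t)-\|t\|^2\}.
$$

Subtract this identity for $S'=S$ from the one for $S'=\mathbb R^p$. ∎

### A.5 Proofs of Result 1 and Propositions 1 and 2

**Localization and expansion.** Consider any knot rule with $\sup_\beta\|\kappa(\beta)-q\|=O_p(n^{-1/2})$. Put

$$
\Delta^\kappa(t)=\kappa(t)-\kappa(0),\qquad Q_n(t)=L_n(t,\kappa(t))-L_n(0,\kappa(0)).
$$

By Lemma 1(ii), $pl(\beta(t))-pl(\beta_*)=nQ_n(t)+o_p(1)$ uniformly.

The closure of the parameter space omits $-\beta_*$. By A2 and Lemma 1(i), there is a sequence $\eta_n\to0$ such that, with probability tending to one, $pl<pl(\beta_*)-\sqrt n$ outside $\{\beta(t):\|t\|\le\eta_n\}$. We may take $\eta_n\ge n^{-1/5}$.

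Split $Q_n$ as

$$
Q_n(t)=\{L_n(t,\kappa(t))-L_n(t,\kappa(0))\}+\{L_n(t,\kappa(0))-L_n(0,\kappa(0))\}.
$$

In the first bracket, Lemma 1 shows that the $\kappa$-gradient along the segment is $\gamma_n+O_p(n^{-1/2}+\|t\|)$. In the second, $\nabla_tL_n(0,\kappa(0))=n^{-1/2}\{Z_n+o_p(1)\}$, because the mixed Hessian tends to zero. Uniformly in $\|t\|\le\eta_n$, we obtain

$$
\begin{aligned}
Q_n(t)={}&n^{-1/2}Z_n^Tt-\tfrac12H\|t\|^2+\gamma_n^T\Delta^\kappa(t)\\
&+o_p(n^{-1/2}\|t\|+\|t\|^2)+O_p\{(n^{-1/2}+\|t\|)\|\Delta^\kappa(t)\|\}.
\end{aligned}\tag{8}
$$

Since $\sup\|\Delta^\kappa\|=O_p(n^{-1/2})$, it follows that, with probability tending to one,

$$
Q_n(t)\le-\tfrac14H\|t\|^2+O_p(n^{-1}+n^{-1/2}\|t\|)+\|\gamma_n\|\,\|\Delta^\kappa(t)\|.\tag{9}
$$

**The limit process.** Now take $\kappa=\hat\kappa$. Define $\omega_n$ as in Proposition 2, whether or not $g\in V$, and suppose $\omega_n\to\omega\in[0,\infty]$. Put $a_n=1$ if $\omega<\infty$, and $a_n=\omega_n$ otherwise. Set

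$$
s_n=\left(\frac{\varphi a_n}{nH}\right)^{1/2},\qquad \mathcal X_n(t)=\frac{2nQ_n(s_nt)}{\varphi a_n}.
$$

The sequence $\tau_n$ is bounded, so $s_n=O(n^{-1/3})$ and Lemma 2 applies. Let

$$
W_n(t)=(n/s_n)^{1/2}(\gamma_n/\tau_n)^T\Delta(s_nt).
$$

When $\tau_n=0$, read $\gamma_n/\tau_n$ as $(\sigma_1^{-1},0,\dots,0)^T$. Lemma 2(iii), applied along subsequences on which $\gamma_n/\tau_n$ converges, shows that $W_n\to W$, asymptotically independently of $Z_n$.

Direct substitution gives $2\tau_n(ns_n)^{1/2}/(\varphi a_n)=(\omega_n/a_n)^{3/4}$. On compact sets, (8) and Lemma 2(ii) therefore yield

$$
\mathcal X_n(t)=\frac{2Z_n^Tt}{(\varphi Ha_n)^{1/2}}-\|t\|^2+(\omega_n/a_n)^{3/4}W_n(t)+o_p(1).\tag{10}
$$

Since $\|\gamma_n\|=O(\tau_n)$, (9) and Lemma 2(ii) also give

$$
\mathcal X_n(t)\le-\tfrac12\|t\|^2+O_p(1)(1+\|t\|)\qquad\text{for }\|t\|\le\eta_n/s_n.\tag{11}
$$

By (11), all points maximizing $\mathcal X_n$ to within $o_p(1)$ are bounded in probability, with or without the restriction $t\in S$. The two suprema thus converge jointly to those of the limit in (10). When that limit has a unique maximizer, the unrestricted approximate maximizers converge to it.

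**Result 1 and Proposition 1.** If $\omega=\infty$, the limit in (10) is $W(t)-\|t\|^2$. If $\tau>0$, then $\tau_n\to\tau$ and $\omega=\infty$, with

$$
\varphi a_n\sim(16n\tau^4/H)^{1/3},\qquad s_n\sim\{4\tau^2/(nH^2)\}^{1/3}.
$$

This proves Result 1 and the null limit.

Under the stated alternatives, choose standard coordinates at $\beta_{*n}$. The parameter space still contains a fixed neighbourhood of the true direction and omits a fixed neighbourhood of its negative. After a rotation of $z$, the null set is $t_n+S$ with $t_n=o(s_n)$. Asymptotic equicontinuity and (11) show that the supremum of $\mathcal X_n$ over $t_n/s_n+S$ differs by $o_p(1)$ from its supremum over $S$. The limit of $T_n$ is unchanged.

**Proposition 2.** Part (b) is the case $\omega=\infty$. If $g\in V$, then $f=g$ and $Z_n\to N(0,\varphi HI_p)$. For finite $\omega$, the limit in (10) is then $X_\omega$. Together with Lemma 3, this proves (a).

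If $n^{1/4}\tau_n$ does not tend to zero, some subsequence has $\omega_n\to\omega\in(0,\infty]$. Along it, $T_n/\varphi$ either diverges or converges to a law with mean greater than $r$. This proves the equivalence.

Finally, let $f_n^\circ$ be the $L^2(\psi)$ projection of $g_n$ onto $V$, and put $d_n=\|g_n-f_n^\circ\|\to0$. The function $b'$ is Lipschitz on the relevant range, so the expected $\delta$-score at $f_n^\circ$ is $O(d_n)$. Local strong concavity gives $\|f_n-f_n^\circ\|=O(d_n)$. Hence $\|b'(g_n)-b'(f_n)\|=O(d_n)$, and (2) gives $\tau_n=O(d_n)$. ∎

### A.6 Proof of Proposition 3

(a) By Lemma 1, the change of knots alters $pl$ by $o_p(n^{1/3})$, uniformly in $\beta$. It therefore alters $\mathcal X_n$ by $o_p(1)$, and the preceding proof applies.

(b) The rounded knots are uniformly within $O_p(n^{-1/2})$ of $q$, so (8) and (9) hold for them. Take $s_n=h_n^{1/2}$. Then $ns_n^3\to\infty$, which is equivalent to

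$$
(s_n/n)^{1/2}=o(h_n).\tag{12}
$$

We have $\|\Delta^{\tilde\kappa}(t)\|\le\|\Delta(t)\|+O_p(h_n)$. By (9), (12) and Lemma 2(ii),

$$
Q_n(t)\le-\tfrac14H\|t\|^2+O_p(s_n^2+s_n\|t\|).
$$

It is thus enough to work on balls $\|t\|\le Cs_n$ with $C$ fixed and large.

The sample mean and covariance of $x$ differ from $0$ and $I_d$ by $O_p(n^{-1/2})$. Uniformly on such a ball, with bars denoting sample averages,

$$
m(t)-m(0)=\bar z^{\,T}t+o_p(n^{-1/2}\|t\|),\qquad
\mathrm{sd}(t)-\mathrm{sd}(0)=\overline{uz}^{\,T}t+o_p(n^{-1/2}\|t\|).
$$

By Lemma 2(ii) and (12), each standardized quantile $(\hat\kappa_j-m)/\mathrm{sd}$ varies by $o_p(h_n)$ over the ball. At $t=0$, its distance from the nearest rounding boundary is uniform on $[0,h_n/2]$, because of $\xi$. With probability tending to one, all the rounded values are therefore constant on the ball. They equal $q_j+o_p(1)$, so

$$
\Delta^{\tilde\kappa}_j(t)=(\bar z+q_j\overline{uz})^Tt+o_p(n^{-1/2}\|t\|).
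$$

Expansion (8) becomes

$$
Q_n(t)=n^{-1/2}\tilde Z_n^Tt-\tfrac12H\|t\|^2+o_p(n^{-1/2}\|t\|+\|t\|^2),
$$

where

$$
\tilde Z_n=Z_n+\sqrt n\sum_j\gamma_j(\bar z+q_j\overline{uz})\to N(0,JI_p).
$$

Hence $\sqrt n\,\hat t=\tilde Z_n/H+o_p(1)$. Under $H_0$, the variable $HT_n$ equals the squared length of the projection of $\tilde Z_n$ onto $S^\perp$, up to $o_p(1)$. If $g\in V$, then $\gamma=0$ and $J=\varphi H$. ∎

### A.7 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* (a) Let $\Pi$ be the orthogonal projection onto $V$, so that $f=\Pi g$ and $w=g-f$. Expand $g=\sum_k\alpha_k\mathsf h_k$ in orthonormal Hermite polynomials. With $\rho=\beta^T\beta_*$, the regression of $g(u)$ on $x^T\beta$ is $g_\rho=\sum_k\rho^k\alpha_k\mathsf h_k$. Thus $2G(\beta,q)=\|\Pi g_\rho\|^2$. Since $G(\cdot,q)$ is even, we may take $0\le\rho\le1$.

Termwise comparison gives

$$
\|g\|^2-\|g_\rho\|^2\ge(1-\rho)\operatorname{Var}g(u),\qquad
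\|g-g_\rho\|\le(1-\rho)N_g,
$$

where $N_g^2=\sum_kk^2\alpha_k^2=\|g'\|^2+\|g''\|^2$. Also,

$$
\|(I-\Pi)g_\rho\|^2\ge\|w\|^2-2\|w\|\,\|g-g_\rho\|.
$$

Combining these inequalities,

$$
2\{G(\beta,q)-G(\beta_*,q)\}\le-(1-\rho)\{\operatorname{Var}g(u)-2\|w\|N_g\}.
$$

As $1-\rho\sim\|t\|^2/2$, the stated inequality gives both uniqueness and $H>0$.

As $K\to\infty$, the outer knots tend to $\pm\infty$ and the knot spacing tends to zero on bounded intervals. Every continuous function of compact support is then a uniform limit of splines in $V$. Hence $\|g-\Pi g\|\to0$ for each $g\in L^2(\psi)$. This convergence is uniform on compact subsets of $L^2(\psi)$, since projections are contractions.

(b) We can write $c_1=\langle g,v_1\rangle$ for a nonzero $v_1\in V$. We also have $E\{w(u)(u-q_1)_+^2\}=\langle g,v_2\rangle$, where $v_2=(I-\Pi)(u-q_1)_+^2\ne0$. By (2), $\tau=0$ forces one of these two inner products to vanish.

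(c) The sinusoids with $a\in I$ form a compact subset of $L^2(\psi)$. On it, $N_g$ is bounded and the variance is bounded away from zero. Part (a) therefore applies to all of them once $K$ is large.

For $v=v_1$ or $v_2$, the function $a\mapsto E[\sin\{a(u+u_0)\}v(u)]$ is entire. If it vanished identically, the function $y\mapsto v(y-u_0)\psi(y-u_0)$ would be even. That would mean

$$
v(y-u_0)e^{2u_0y}=v(-y-u_0)\qquad\text{for all }y,
$$

which is impossible for a nonzero piecewise polynomial when $u_0\neq0$. Each of the two entire functions thus has finitely many zeros in $I$. ∎

*Proof of Proposition 5.* We first check A2 for the link $f_0$. By (3), $H>0$. By strict convexity of $b$, any maximizing $\beta$ must have a fitted spline $f_\beta$ with $f_\beta(x^T\beta)=f_0(u)$ throughout the support. If $\beta\ne\pm\beta_*$, differentiate in a direction orthogonal to $\beta$ but not to $\beta_*$. This gives $f_0'=0$, a contradiction.

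As $\varepsilon\to0$, Lemma 1(i) shows that the expected profile for $g^\varepsilon$ converges in $C^2$ to that for $f_0$. For small $\varepsilon$, its maximizers therefore lie, up to sign, in a fixed ball around $t=0$ on which it is strictly concave. Its gradient at $t=0$ vanishes by Lemma 1(iii). Hence A2 holds for $g^\varepsilon$.

The condition $E\{\zeta(u)B(u;q)\}=0$ shows that $f_0$ solves the expected score equations under $g^\varepsilon$. Thus $f=f_0$ and $w=\varepsilon\zeta$. By (2), $\gamma_1=-3\varepsilon$ and all other $\gamma_j$ vanish, so $\tau=3\sigma_1\varepsilon$. The last claim now follows from Proposition 2. ∎

## References

Andresen, A. (2015). Finite sample behavior of a sieve profile estimator in the single index model. *Electronic Journal of Statistics*, 9, 2528–2641.

Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16.

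Groeneboom, P. (2010). The maximum of Brownian motion minus a parabola. *Electronic Journal of Probability*, 15. arXiv:1011.0022.

Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika*, 69, 19–27.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18, 191–219.

Kuchibhotla, A. K. and Patra, R. K. (2020). Efficient estimation in single index models through smoothing splines. *Bernoulli*, 26, 1587–1618.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics*, 17, 1009–1052.

Liang, H., Liu, X., Li, R. and Tsai, C.-L. (2010). Estimation and testing for partially linear single-index models. *Annals of Statistics*, 38, 3811–3836.

Ruppert, D., Wand, M. P. and Carroll, R. J. (2003). *Semiparametric Regression*. Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

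van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L. and Cao, G. (2018). Efficient estimation for generalized partially linear single-index models. *Bernoulli*, 24, 1101–1127.

Wang, L. and Yang, L. (2009). Spline estimation of single-index models. *Statistica Sinica*, 19, 765–783.

Wood, S. N. (n.d.). Single index models with mgcv. Help page `single.index`, R package `mgcv`.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Yu, Y. and Ruppert, D. (2002). Penalized spline estimation for partially linear single-index models. *Journal of the American Statistical Association*, 97, 1042–1054.

Zhang, N. and Huang, A. (2016). Profile likelihood ratio tests for parameter inferences in generalized single-index models. arXiv:1608.05515.
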